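# Deconvolution with a noise sample and no shape assumption on the errors: risk bounds that couple the two sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compactly supported density of Sobolev regularity $s>1/2$ is estimated from $n$ contaminated observations and $M$ observations of pure noise, with $n$ and $M$ polynomially related. We assume two things about the error law. It has a bounded moment of order $p$. If it were known, the rate $n^{-2s/(2s+\gamma)}$, $\gamma\ge1$, would be attainable for targets on a fixed larger interval. For sufficiently large class radii, we prove a minimax lower bound over these laws. A fully data driven estimator attains it up to logarithmic factors when $M\ge n$, and in part of the range $M<n$. For $M\ge n$, the rate is the slower of the known-error rate and
$$(nM^2)^{-\frac{2s}{2s+(3+2/p)\gamma}}\quad(p\le2),\qquad \big(nM^{\frac{3p}{p+1}}\big)^{-\frac{s}{s+2\gamma}}\quad(p\ge2).$$
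This quantifies how far the oracle inequality of Kappus and Mabon can be pushed towards the known-error minimax risk.

**Keywords.** Adaptive estimation. Deconvolution. Lower bounds. Mean square risk. Unknown error distribution.

## 1 Introduction

Suppose that we observe
$$Y_j=X_j+\varepsilon_j,\quad j=1,\dots,n,\qquad\text{and}\qquad \varepsilon_{-1},\dots,\varepsilon_{-M}.\tag{1}$$
The $X_j$ have density $f$, the $\varepsilon_j$ have law $G$, and all these variables are independent. Both $f$ and $G$ are unknown, and $f$ is to be estimated in $\mathbb L^2(\mathbb R)$.

Let $f$ have regularity $s$, and let the characteristic function $G^*$ decay like $|u|^{-\beta}$. For known $G$, the classical rate is $n^{-r}$ with $r=2s/(2s+2\beta+1)$, see Fan (1991). In Model (1) it becomes
$$n^{-r}+M^{-(1\wedge s/\beta)},\tag{2}$$
see Neumann (1997), Johannes (2009) and, on the circle, Johannes and Schwarz (2013). Each sample contributes its own term, and $M=n$ noise observations are as good as knowing $G$.

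Comte and Lacour (2011) select the cutoff from the data, under shape conditions on $G^*$ and for $M\ge n^{1+\eta}$. Kappus and Mabon (2013, Theorem 3.1) dispense with both restrictions. Their oracle inequality is stated under the single assumption

**(A1)** $G$ has a square integrable density and $G^*$ has no zeros.

For $M\ge n$, their bound is the risk bound of the best spectral cutoff estimator with known $G$, up to logarithmic factors.

Without shape conditions, however, spectral cutoff need not be a good use of a known error law. Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021) exploit the support or the tails of $f$ to obtain standard rates in spite of zeros of $G^*$. The natural strengthening of the result of Kappus and Mabon is therefore a comparison with the *minimax* risk for known $G$. We ask how much of this stronger statement is true.

We consider all error laws with a bounded $p$-th moment whose known-error minimax risk is at most a constant times $n^{-r}$. The targets have regularity $s>1/2$ and are supported in $[-1,1]$, while the known-error risk refers to targets supported in $[-5,5]$. The sample sizes are polynomially related, and the class radii are sufficiently large. There are two results.

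* Theorem 2.1 is a lower bound which, unlike (2), contains products of powers of $n$ and $M$. Its exponent changes form at $p=2$. For $\beta>1/2$ it also holds under (A1).
* Theorem 3.2 shows that one estimator, which uses none of the parameters, attains this bound up to logarithmic factors. This holds for $M\ge n$ and in an explicit part of the range $M<n$.

For example, take $s=1$, $\beta=2$, $p=1$ and $M=n$. The known-error rate is $n^{-2/7}$, but the minimax rate is $n^{-2/9}$ up to logarithms. We are not aware of an earlier determination of the rate in the regime where the known-error rate is lost in this way.

Several ideas come from other fields. Hiding light cells among heavy ones, and weighting cells by preliminary counts, are devices from the testing of discrete distributions (Batu et al., 2013; Diakonikolas and Kane, 2016). Products of sample sizes also govern likelihood-free testing (Gerber and Polyanskiy, 2024). Our estimator inverts a test of the type of Anderson and Rubin (1949), with split-sample instruments as in Angrist and Krueger (1995). It adapts by a form of block thresholding (Hall et al., 1998).

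Section 2 defines the classes and states the lower bound. Section 3 presents the estimator and its risk bounds. Section 4 illustrates the rates, and Section 5 lists what remains open. The proofs are in Section 6, and the standard tools they use are in the Appendix.

## 2 Statistical model and lower bound

**Notations.** We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$. The Fourier transform is $\varphi^*(u)=\int e^{iux}\varphi(x)\,dx$, and likewise for measures. We set
$$\|\varphi\|_{H^s}^2=\frac1{2\pi}\int(1+u^2)^s|\varphi^*(u)|^2du,\qquad Q=n\vee M,\qquad \ell=\log(nM),\qquad W=\lceil\ell^3\rceil.$$
The positive constants $c,C$ may change from line to line and depend only on the parameters fixed below. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly in all other variables. We use the convention $0/0=0$.

Let $\lambda$ be the density of $\sum_{j\ge1}Z_j/(4j^2)$, where the $Z_j$ are independent and uniform on $[-1,1]$. It is even, smooth and supported in $[-1/2,1/2]$. The product formula for $\lambda^*$ gives
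$$|\lambda^*(u)|\le Ce^{-c\sqrt{|u|}}.\tag{3}$$

### 2.1 Statistical model

Throughout, we fix $s>1/2$, $\beta\ge0$, $p>0$, $A>0$, $L\ge\|\lambda\|_{H^s}+1$ and $\tau>1$. We assume
$$n^{1/\tau}\le M\le n^\tau.\tag{4}$$
Put $\gamma=2\beta+1$ and $r=2s/(2s+\gamma)$.

Let $\mathcal F_x$ be the set of densities supported in $[-x,x]$ with $\|f\|_{H^s}\le L$. The known-error minimax risk is
$$R_N(G)=\inf_{\tilde f}\sup_{f\in\mathcal F_5}\mathbb E\|\tilde f-f\|^2,$$
where $\tilde f$ may depend on $G$ and on $N$ observations from $f*G$. Our class of error laws is
$$\mathcal G=\Big\{G:\ \int|x|^p\,dG(x)\le A,\quad R_N(G)\le AN^{-r}\ \text{ for all }N\ge1\Big\}.$$
A law with a finite $p$-th moment and $|G^*(u)|\ge c(1+|u|)^{-\beta}$ belongs to $\mathcal G$ for $A$ large enough, by the usual spectral cutoff bound. The definition itself imposes no shape on $G^*$. In Model (1), we study
$$\mathcal R_{n,M}=\inf_{\tilde f}\ \sup_{G\in\mathcal G}\ \sup_{f\in\mathcal F_1}\mathbb E\|\tilde f-f\|^2.$$
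Since $\mathcal F_1\subset\mathcal F_5$, this quantity would be at most $An^{-r}$ if $G$ were revealed.

### 2.2 Lower bound

Define
$$(a,b)=\begin{cases}\big(1,\ 3+\frac2p\big)&\text{if }p\le2,\\[2pt] \big(\frac{2p-1}{p+1},\ 4\big)&\text{if }p>2.\end{cases}$$
In both cases $b=2+1/p+a(1+1/p)$. Set
$$\psi=\max\Big\{n^{-\frac{2s}{2s+\gamma}},\ (nM)^{-\frac{2s}{2s+(2+1/p)\gamma}},\ (nMQ^a)^{-\frac{2s}{2s+b\gamma}}\Big\}.\tag{5}$$
Equivalently, $\psi=d^{-2s}$, where $d$ solves
$$\min\big\{nd^{-\gamma},\ nMd^{-(2+1/p)\gamma},\ nMQ^ad^{-b\gamma}\big\}=d^{2s}.\tag{6}$$
Note that $n^c\le d\le n$.

**Theorem 2.1.** *There is $A_0=A_0(s,\beta,p,L)$ such that, for $A\ge A_0$, all sufficiently large $n$ and all $M$ satisfying (4),*
$$\mathcal R_{n,M}\ge\ell^{-C}\psi+\frac cM.$$
*If $\beta>1/2$, the same bound holds when the supremum is restricted to the laws in $\mathcal G$ that satisfy (A1).*

## 3 Adaptive estimation procedure

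We estimate $f$ separately on frequency bands of width of order $W$. In each band, we choose the smallest function that is compatible with the data.

**Frequency bands.** Let $\zeta=\mathbb 1_{[-1/2,1/2]}*\lambda$. For $m\ge0$, define real kernels by
$$k_m^*(u)=\zeta(|u|/W-m),\qquad \tilde k_m=k_m\mathbb 1_{[-1,1]}.$$
Then $\sum_mk_m^*=1$. Fix a smooth function $0\le\chi\le1$ that equals one on $[-3/2,3/2]$ and vanishes outside $[-7/4,7/4]$. Let $\mathcal E_m$ be the space of products $\chi F$, where $F$ is a real trigonometric polynomial of period 3 whose angular frequencies $u$ satisfy $\big||u|-mW\big|\le W$. Its dimension is at most $CW$.

**Weights.** Set aside the first half of each sample. Let $\hat\mu$ be the empirical measure of the half taken from the larger sample, using the noise sample if $M=n$. Put
$$t=\ell^2/Q,\qquad \bar q(y)=\hat\mu([y-3,y+3])+t.$$
Let $B=\lceil\ell^2\rceil$. Define the shells $I_0=[-1,1]$ and $I_j=\{2^{j-1}<|y|\le2^j\}$ for $1\le j\le B$. On each shell we use
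$$\langle\varphi,\varphi'\rangle_j=\int_{I_j}\frac{\varphi(y)\varphi'(y)}{\bar q(y)}\,dy,\qquad|\varphi|_j^2=\langle\varphi,\varphi\rangle_j.$$

**Selection rule.** Divide the remaining data into $B$ disjoint batches. Each batch contains $\lfloor n/(2B)\rfloor$ contaminated observations, with empirical measure $\hat P$. It also contains two groups of $\lfloor M/(4B)\rfloor$ noise observations, with empirical measures $\hat G_1$ and $\hat G_2$.

Let $\Pi_{m,j}$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle_j$, onto $\{v*\hat G_1:v\in\mathcal E_m\}$. The batch *accepts* $v\in\mathcal E_m$ if
$$\max_{0\le j\le B}\big|\Pi_{m,j}\big(\tilde k_m*\hat P-v*\hat G_2\big)\big|_j\le\ell^6\sigma(v),\qquad\text{where }\ \sigma(v)=\frac1{\sqrt n}+\frac{\|v\|}{\sqrt M}.\tag{7}$$
The functions $v$ with $\|v\|\le\ell$ that are accepted by more than half of the batches form a compact set. Let $\hat h_m$ be a measurably chosen element of minimal norm in this set, or zero if the set is empty. The estimator is
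$$\hat f=\sum_{m=0}^n\hat h_m.$$
It depends on none of $s,\beta,p,L,A,\tau$.

To describe its risk, put $q_x(y)=G([y-x,y+x])$ and
$$S_m=\min_{v\in\mathcal E_m,\ \|v\|=1}\int\frac{(v*G)^2}{q_4},\qquad V(S)=\frac1S+\frac1{MS^{2+1/p}}+\frac1{MQ^aS^b}.$$
The number $S_m$ measures the information on band $m$ when $G$ is known. It is positive, because $v^*$ is entire and $G^*$ does not vanish near the origin.

**Proposition 3.1.** *Under (4), for all sufficiently large $n$, every $f\in\mathcal F_1$ and every $G$ with $\int|x|^pdG\le A$,*
$$\mathbb E\|\hat f-f\|^2\le\ell^C\sum_{m=0}^n\min\Big\{\|f*k_m\|^2,\ \Big(\frac1n+\frac{\|f*k_m\|^2}M\Big)V(S_m)\Big\}+\frac Cn.$$

This oracle inequality leads to the upper bound over $\mathcal G$.

**Theorem 3.2.** *Under (4), for all sufficiently large $n$,*
$$\sup_{G\in\mathcal G}\sup_{f\in\mathcal F_1}\mathbb E\|\hat f-f\|^2\le\ell^C\Big(\psi+\frac1M+\frac{n\psi^2}M\Big).$$
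*If moreover $A\ge A_0$ and $M\ge n\psi$, then $\mathcal R_{n,M}$ equals $\psi+1/M$ up to powers of $\ell$, and $\hat f$ attains this rate.*

The condition $M\ge n\psi$ holds whenever $M\ge n$. In that case $Q=M$ and $1/M\le\psi$. The three quantities on the left of (6) are then $nd^{-\gamma}$ times $1$, $x$ and $x^{1+a}$, with $x=Md^{-(1+1/p)\gamma}$. The middle one can therefore be omitted, which gives the formulas in the abstract.

## 4 Illustration of the rates

In each row of Table 1, the classical rate (2) is of order $n^{-r}$, and the condition $M\ge n\psi$ holds.

| $\beta$ | $p$ | $M$ | Known-error rate | Minimax rate over $\mathcal G$ | Dominant term in (5) |
|---|---|---|---|---|---|
| 2 | 1 | $n$ | $n^{-2/7}$ | $n^{-2/9}$ | third |
| 2 | 2 | $n$ | $n^{-2/7}$ | $n^{-3/11}$ | third |
| 4 | 3 | $n$ | $n^{-2/11}$ | $n^{-13/76}$ | third |
| 1 | 2 | $n^{3/4}$ | $n^{-2/5}$ | $n^{-7/19}$ | second |

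Table 1: Rates for $s=1$, up to logarithmic factors.

The construction in Section 6.1 explains the product terms. All the information on one frequency band lies in a tail of small mass, spread over many cells. Each cell carries an unknown sign, so it helps only if both samples visit it. This produces the factor $nM$. When the cells have mass below $1/Q$, they can also be hidden among uninformative cells of mass $1/Q$. This produces the third term. For $p\le2$ the hardest cells lie as far out as the moment bound allows, whereas for $p>2$ they lie at distance $Q^{1/(p+1)}$.

One can also read off where the loss disappears. For $M$ of order $n^\kappa$ and $A\ge A_0$, the rate is $n^{-r}$ up to logarithms exactly when $\kappa\ge r\vee(1-r)(1+1/p)$.

## 5 Concluding remarks

Kappus and Mabon (2013) remove the shape conditions and the requirement $M\ge n^{1+\eta}$ at the same time. Our results show that this depends on their choice of benchmark. If $\beta>1/2$ and $2sp<2\beta+1$, then with $M=n$ every estimator loses a power of $n$ against the known-error minimax risk, at some error law satisfying (A1). Formula (5) gives the best exponent that can be guaranteed over $\mathcal G$.

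Some questions remain open. For $M<n\psi$ our two bounds need not agree. The upper bound uses the known-error rate on an interval larger than the support of the target, and we have not removed this margin. The powers of $\ell$ are not optimized, so the procedure is a theoretical one. The repeated observation model is not treated.

## 6 Proofs

Throughout this section, $n$ is sufficiently large and (4) holds.

### 6.1 Proof of Theorem 2.1

The constants in Sections 6.1 to 6.3 do not depend on $A$. Put $\lambda_j(x)=\lambda(x)\sin(jx)$, so that $\int\lambda_j=0$. Let
$$T=\lceil d\rceil,\qquad\alpha=W^2T^{-\gamma},\qquad\delta=d^{-s}W^{-b-1},\qquad f_\theta=\lambda+\theta\delta\lambda_T\quad(\theta=\pm1).$$
Since $\|\lambda_T\|_{H^s}\le CT^s$, both $f_\theta$ belong to $\mathcal F_1$. Moreover $\|f_+-f_-\|^2\ge c\delta^2$.

• *The central part of the error law.* We build a measure that removes the frequencies near $\pm T$. Let $\Theta$ be the trapezoid function equal to one on $[-1,1]$ and to zero outside $[-2,2]$. The inverse Fourier transforms of $\Theta$ and of $(1-|u|)_+^2$ are
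$$\frac{\cos x-\cos2x}{\pi x^2}\qquad\text{and}\qquad\frac{2(x-\sin x)}{\pi x^3}.$$
The first is at most $C/(1+x^2)$ in modulus, and the second is at least $c/(1+x^2)$. For a large absolute constant $C_1$, the formula
$$\nu^*(u)=1-\Theta\Big(\frac{u-T}W\Big)-\Theta\Big(\frac{u+T}W\Big)+C_1\Big(1-\frac{|u|}W\Big)_+^2$$
therefore defines a positive measure $\nu$ with a unit atom at zero.

Let $\Lambda=(\lambda*\lambda)/(\lambda*\lambda)(0)$ and $d\Gamma_0=\Lambda\,d\nu$. Then $\Gamma_0^*$ is the convolution of $\nu^*$ with the probability density $\Lambda^*/(2\pi)$. By (3), this density has negligible mass outside $[-W/2,W/2]$. Hence $\Gamma_0$ is supported in $[-1,1]$, has mass in $[1,C]$, and satisfies
$$|\Gamma_0^*(u)|\ge\tfrac12\ \text{ if }\big||u|-T\big|\ge3W,\qquad\Gamma_0^*(u)\text{ is negligible if }\big||u|-T\big|\le\tfrac W2.\tag{8}$$

• *The cells.* We choose a number of cells $K$ and a probability $\rho$.

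*Case I: $Q\alpha^{1+1/p}>1$.* Take $K=\lceil\alpha^{-1/p}\rceil$ and $\rho=0$.

*Case II: $Q\alpha^{1+1/p}\le1$.* Take $K=\lceil\alpha^{-1/p}\rceil$ if $p\le2$, and $K=\lceil Q^{1/(p+1)}\rceil$ if $p>2$. Take $\rho=QK^{-1-p}/2$.

Put $w=\alpha/K$. In both cases,
$$n^c\le K\le n^C,\qquad\rho\le\tfrac12,\qquad\alpha+K\rho/Q\le CK^{-p}.\tag{9}$$
In Case II we also have $z:=Qw\le1$.

Assign the $J=6W+1$ integers in $[T-3W,T+3W]$ cyclically to $k=1,\dots,K$, and call the resulting frequencies $j_k$. Independently for each $k$, draw a uniform sign $\xi_k$. Independently again, make cell $k$ a *decoy* with probability $\rho$, and *active* otherwise. Let $\Gamma_k$ have density
$$Q^{-1}\lambda(x-20k)\quad\text{(decoy)},\qquad w\,(\lambda+\xi_k\lambda_{j_k})(x-20k)\quad\text{(active)}.$$
Set $\Gamma=\sum_{k=0}^K\Gamma_k$ and $G=\Gamma/\Gamma(\mathbb R)$.

• *Assumption (A1).* This step is used only if $\beta>1/2$. Let $\beta_0=\beta\wedge\frac34$ and $g(x)=\beta_0x^{\beta_0-1}\mathbb 1_{(0,1)}(x)$. This density is square integrable. It is strictly decreasing on $(0,1)$, so $\operatorname{Im}g^*(u)>0$ for $u>0$. Also, $|u|^{\beta_0}|g^*(u)|$ has a positive limit at infinity. Thus $|g^*(u)|\ge c(1+|u|)^{-\beta}$.

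For each $u>0$, the equation $\Gamma^*(u)+\eta_1+\eta_2g^*(u)=0$ has one real solution $(\eta_1,\eta_2)$, which depends smoothly on $u$. These solutions form a Lebesgue null set in the plane, and $\Gamma$ has finitely many configurations. We can therefore choose $\eta_1,\eta_2\in(0,e^{-n})$ outside all these null sets.

Add to $\Gamma_0$ an atom of mass $\eta_1$ at zero and the density $\eta_2g$. The stated properties of $\Gamma_0$ persist, and $\Gamma^*$ now has no zeros. With $g_T(x)=Tg(Tx)$, the law $G*g_T$ satisfies (A1).

• *Reduction to a test.* Call a configuration *regular* if it has at most $10K\rho$ decoys and each of the $J$ frequencies belongs to at least $K/(4J)$ active cells. By the inequalities of Markov and Hoeffding, this has probability at least $0.9-o(1)$.

**Lemma 6.1.** *If $A$ is large enough, then $G\in\mathcal G$ for every regular configuration. If $\beta>1/2$, then also $G*g_T\in\mathcal G$.*

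**Lemma 6.2.** *Let $\mathbb P_\theta$ be the law of the data (1) under $(f_\theta,G)$, averaged over the configurations. Then $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to0$.*

Lemma 6.2 also holds with $G*g_T$ in place of $G$, since one can add an independent variable of density $g_T$ to every observation.

Take an estimator with maximal risk $R$, and estimate $\theta$ by the nearer of $f_+$ and $f_-$. By Lemma 6.1 and Markov's inequality, each of the two error probabilities is at most $0.1+o(1)+CR/\delta^2$. By Lemma 6.2, their sum is at least $1-o(1)$. Hence $R\ge c\delta^2\ge\ell^{-C}\psi$.

• *The term $1/M$.* As in Neumann (1997), we use two pairs with the same contaminated law. Let $\nu_\theta$ consist of an atom of mass $3/4$ at zero and the density $(\lambda+\theta\epsilon\lambda_1)/4$, where $\epsilon=cM^{-1/2}$. Take the target $\lambda*\nu_\theta\in\mathcal F_1$ and the error law $\nu_{-\theta}$, convolved with $g$ if $\beta>1/2$.

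Since $|\nu_\theta^*|\ge1/2$, these error laws belong to $\mathcal G$ for large $A$, and they satisfy (A1) if $\beta>1/2$. The law of $Y_1$ does not depend on $\theta$. The squared Hellinger distance between the two error laws is at most $C\epsilon^2$, and the targets are at distance at least $c\epsilon$. The same testing argument gives $R\ge c/M$. □

### 6.2 Proof of Lemma 6.1

By (9), a regular configuration has $1\le\Gamma(\mathbb R)\le C$ and
$$\int|x|^pdG\le C+CK^p(\alpha+10K\rho/Q)\le C.$$

It remains to bound $R_N(G)$. Write $G_k=\Gamma_k/\Gamma(\mathbb R)$ and
$$\mathcal S(u)=\sum_{k=0}^K\frac{|G_k^*(u)|^2}{G_k(\mathbb R)}.$$
For $f\in\mathcal F_5$, the measures $f*G_k$ have disjoint supports, so each $Y$ reveals its index $k=k(Y)$. The statistic
$$\frac{e^{iuY}\,\overline{G_{k(Y)}^*(u)}}{G_{k(Y)}(\mathbb R)\,\mathcal S(u)}$$
has mean $f^*(u)$ and second absolute moment $1/\mathcal S(u)$. Averaging it over $N$ observations and inverting on $[-D,D]$ gives
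$$R_N(G)\le\frac1{2\pi N}\int_{-D}^D\frac{du}{\mathcal S(u)}+L^2D^{-2s}.$$

If $\big||u|-T\big|\ge3W$, then $\mathcal S(u)\ge c$ by (8). Otherwise, one of the $J$ frequencies lies within distance one of $|u|$. Since $\lambda^*\ge\cos(1/2)$ on $[-1,1]$, bound (3) shows that each active cell with this frequency has $|\Gamma_k^*(u)|\ge w/4$. Regularity then gives
$$\mathcal S(u)\ge c\alpha/W=cWT^{-\gamma}.$$
These exceptional $u$ have total length $12W$ and satisfy $|u|\ge T/2$. Consequently $\int_{-D}^D\mathcal S^{-1}\le CD^\gamma$ for all $D\ge1$. Taking $D=N^{1/(2s+\gamma)}$ yields $R_N(G)\le CN^{-r}$.

Convolution with $g_T$ preserves the separation of the supports, and the moment bound up to a constant. It multiplies $1/\mathcal S(u)$ by at most $C(1+|u|/T)^{2\beta}$, which is bounded on the exceptional set. The bound $CD^\gamma$ therefore remains valid. □

### 6.3 Proof of Lemma 6.2

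Given the configuration, consider independent Poisson processes with intensities $2n\,f_\theta*\Gamma$ and $2M\Gamma$. Since $\Gamma(\mathbb R)\ge1$, they have at least $n$ and $M$ points with probability tending to one, uniformly over configurations. Selecting that many points at random produces the data (1). It thus suffices to treat the Poisson experiment.

By (3), (8) and Plancherel's formula, the functions $\lambda_T*\Gamma_0$, $\lambda_T*\lambda$ and $\lambda*\lambda_{j_k}$ are negligible in $\mathbb L^2$. Their supports are bounded, so they are negligible in $\mathbb L^1$. By Lemma A.1, deleting them from the intensities changes the laws negligibly in total variation.

After this deletion, the central part does not depend on $\theta$. Up to translation, the two intensities in cell $k$ are
$$\begin{aligned}&2nw\,(\lambda*\lambda+\theta\xi_k\delta\,\lambda_T*\lambda_{j_k})&&\text{and}\quad2Mw\,(\lambda+\xi_k\lambda_{j_k})&&\text{(active)},\\&(2n/Q)\,\lambda*\lambda&&\text{and}\quad(2M/Q)\,\lambda&&\text{(decoy)}.\end{aligned}$$
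They are nonnegative, because $|\lambda_T*\lambda_{j_k}|\le\lambda*\lambda$.

In an active cell, let $U_\pm$ be the law of the first process when $\theta\xi_k=\pm1$, and $U'_\pm$ the law of the second when $\xi_k=\pm1$. Let $U_0$ and $U_0'$ be the laws in a decoy. After averaging over configurations, the cells are independent, and a cell has law
$$P_\theta=\rho\,U_0\otimes U'_0+\frac{1-\rho}2\big(U_\theta\otimes U'_++U_{-\theta}\otimes U'_-\big).$$
It follows that
$$\begin{aligned}P_+-P_-&=\tfrac{1-\rho}2\,(U_+-U_-)\otimes(U'_+-U'_-),\\ P_++P_-&=2\rho\,U_0\otimes U_0'+\tfrac{1-\rho}2\,(U_++U_-)\otimes(U'_++U'_-).\end{aligned}\tag{10}$$
We bound $\Delta(P_+,P_-)=\int(dP_+-dP_-)^2/(dP_++dP_-)$ in two ways.

First keep only the second summand of $P_++P_-$ in (10). By Lemma A.1,
$$\Delta(P_+,P_-)\le\Delta(U_+,U_-)\,\Delta(U'_+,U'_-)\le Cnw\delta^2\,(1\wedge Mw).\tag{11}$$
The sum over the cells is at most $C\delta^2n\alpha$. In Case I, it is also at most $C\delta^2nM\alpha^{2+1/p}$.

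In Case II, we may keep the first summand instead. Let $\mu_0$ be the intensity of $U_0$, which has mass $2n/Q\le2$. The intensity of $U_\pm$ is $z(1\pm\varphi)\mu_0$, with $|\varphi|\le\delta$ and $\int\varphi\,d\mu_0=0$. Since $z\le1$, Lemma A.1 gives
$$\int\frac{(dU_+-dU_-)^2}{dU_0}=4e^{(1-z)^2\mu_0(\mathbb R)}\sinh\Big(z^2\int\varphi^2d\mu_0\Big)\le C\delta^2z^2\frac nQ.$$
The same calculation for the noise process gives $Cz^2M/Q$. The sum of $\Delta(P_+,P_-)$ over the cells is therefore at most
$$C\,\frac K\rho\,\frac{\delta^2z^4nM}{Q^2}\le C\delta^2nMQ\,\alpha^4K^{p-2}\le C\delta^2nMQ^a\alpha^b.$$
The last step uses $K^{p-2}\le\alpha^{2/p-1}$ if $p\le2$, and $K^{p-2}\le CQ^{(p-2)/(p+1)}$ if $p>2$.

Now $Q^a\alpha^b=\alpha^{2+1/p}(Q\alpha^{1+1/p})^a$. In each case we have thus obtained the smaller of the two product bounds. By (6), the sum over the cells is at most
$$C\delta^2\min\{n\alpha,\ nM\alpha^{2+1/p},\ nMQ^a\alpha^b\}\le C\delta^2W^{2b}d^{2s}=CW^{-2}.$$
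By Lemma A.1(i), this bounds the squared total variation distance between the product laws. □

### 6.4 Proof of Theorem 3.2

We first record two facts. If $v$ is supported in $[-x,x]$, the Cauchy–Schwarz inequality gives
$$(v*G)^2\le q_x\cdot(v^2*G).\tag{12}$$
Next, let $I=[-3/2,3/2]$. Every $F$ of period 3 satisfies
$$\|F\|_{\mathbb L^2(I)}^2\le\|\chi F\|^2\le2\|F\|^2_{\mathbb L^2(I)}.$$
Distinct spaces $\mathcal E_m$ whose indices are congruent modulo 3 are orthogonal in $\mathbb L^2(I)$. Hence
$$\Big\|\sum_mv_m\Big\|^2\le6\sum_m\|v_m\|^2\qquad\text{for }v_m\in\mathcal E_m.\tag{13}$$

The following lemma is the only place in the upper bound where the known-error assumption is used.

**Lemma 6.3.** *For $G\in\mathcal G$ and $y\ge1$, we have $\sum_{m\le y}S_m^{-1}\le C(yW)^\gamma$.*

*Proof.* It suffices to bound the sum $\Sigma$ over one residue class modulo 3. Let $v_m$ attain the minimum defining $S_m$, and put
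$$\tilde v_m=v_m-\Big(\int v_m\Big)\lambda(\cdot-3).$$
This function has integral zero and is supported in $[-4,4]$. Since $\int q_4=8$, we have $(\int v_m)^2=(\int v_m*G)^2\le8S_m$. Together with (12), this gives
$$\int\frac{(\tilde v_m*G)^2}{q_4}\le CS_m.$$
The $\tilde v_m$ are orthogonal in $\mathbb L^2(I)$, with squared norms at least $1/2$ there.

The density $f_0=\frac19\mathbb 1_{[-9/2,9/2]}*\lambda$ equals $1/9$ on $[-4,4]$ and has $\|f_0\|_{H^s}\le L-1$. For signs $\xi_m$, define
$$f_\xi=f_0+\sum_m\xi_mt_m\tilde v_m,\qquad t_m^2=\frac{c_0}{S_m}\min\Big\{\frac1N,\ \frac{(yW)^{-2s}}\Sigma\Big\}.$$
If $F$ has frequencies of modulus at most $D\ge1$, then $\|\chi F\|_{H^s}\le CD^s\|F\|_{\mathbb L^2(I)}$, by Leibniz's rule and interpolation. Also $|\int\chi F|\le C\|F\|_{\mathbb L^2(I)}$. Therefore
$$\|f_\xi-f_0\|_{H^s}^2\le C(yW)^{2s}\sum_mt_m^2\le Cc_0.$$
As $s>1/2$, this also controls the supremum norm. For small $c_0$, we obtain $f_\xi\in\mathcal F_5$ and $f_\xi*G\ge q_4/18$.

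Changing the sign $\xi_m$ changes $f_\xi*G$ by at most $Ct_m^2S_m\le1/N$ in chi-square divergence. Lemma A.2 yields
$$AN^{-r}\ge R_N(G)\ge c\min\{\Sigma/N,\ (yW)^{-2s}\}.$$
Take $N=\lceil C(yW)^{2s+\gamma}\rceil$, with $C$ so large that $AN^{-r}<c(yW)^{-2s}$. Then $\Sigma\le CN^{1-r}\le C(yW)^\gamma$. □

We now apply Proposition 3.1. The supports of the $k_m^*$ give
$$\sum_m(1+m)^{2s}\|f*k_m\|^2\le C.$$
The indices $m>d$ therefore contribute at most $\ell^C\psi$.

By (6), we have $V(d^{-\gamma})\le3n\psi$. All powers of $1/S$ in $V$ are at least one, so Lemma 6.3 gives
$$\frac1n\sum_{m\le d}V(S_m)\le\frac{\ell^C}nV(d^{-\gamma})\le\ell^C\psi.$$
The same lemma gives $V(S_m)\le\ell^CV((1+m)^{-\gamma})$. Consequently
$$\frac1M\sum_{m\le d}\|f*k_m\|^2V(S_m)\le\frac{\ell^C}M\max_{1\le y\le2d}y^{-2s}V(y^{-\gamma})\le\ell^C\,\frac{1+n\psi^2}M.$$
For the last step, note that $y^{-2s}V(y^{-\gamma})$ is a sum of three monomials, each of which is largest at an endpoint.

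Since $1/n\le\psi$, the risk bound follows. If $M\ge n\psi$, then $n\psi^2/M\le\psi$, and Theorem 2.1 gives the second assertion. □

### 6.5 Proof of Proposition 3.1

Define
$$h_m=\chi\sum_{i\in\mathbb Z}(f*k_m)(\cdot+3i).$$
The periodic factor has its frequencies in the support of $k_m^*$, so $h_m\in\mathcal E_m$. By (3), we have $|k_m(x)|\le CWe^{-c\sqrt{W|x|}}$. Since $f$ is supported in $[-1,1]$, it follows that
$$\|h_m-f*k_m\|\quad\text{and}\quad\|h_m-f*\tilde k_m\|\quad\text{are negligible.}\tag{14}$$

Let $\mu\in\{G,f*G\}$ be the law estimated by $\hat\mu$, and put $q(y)=\mu([y-3,y+3])$. In both cases $q_2\le q\le q_4$. By Lemma A.3, with probability at least $1-2n^{-4}$,
$$\tfrac12(q+t)\le\bar q\le2(q+t)\quad\text{on }\mathbb R.\tag{15}$$
We condition on a value of $\bar q$ satisfying (15), and put
$$D_j=\sup_{|x|\le7/4}\int\frac{\mathbb 1_{I_j}(x+e)}{\bar q(x+e)}\,dG(e).$$

Two lemmas are needed. The first controls the fluctuations within a batch.

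**Lemma 6.4.** *Fix $m$ and a batch. With probability at least $3/4$, the following hold for all $0\le j\le B$ and all $v\in\mathcal E_m$:*
$$\big|\Pi_{m,j}\big(\tilde k_m*\hat P-v*\hat G_2-(h_m-v)*G\big)\big|_j\le\ell^6\sigma(v),\tag{16}$$
$$\big|\langle v*(\hat G_1-G),\,v*G\rangle_j\big|\le\ell^6\,\|v\|\,|v*G|_j/\sqrt M,\tag{17}$$
$$|v*(\hat G_1-G)|_j\le\ell^6\,\|v\|\sqrt{D_j/M}.\tag{18}$$

*Proof.* Let $|\varphi|_j=1$ and let $v$ be supported in $[-2,2]$. By the Cauchy–Schwarz inequality and (15),
$$\mathbb E\langle\varphi,v(\cdot-\varepsilon)\rangle_j^2\le\|v\|^2\int_{I_j}\frac{\varphi^2q_2}{\bar q^2}\le2\|v\|^2.$$
Conditionally on $X$, this also applies to $v=\tilde k_m(\cdot-X)$, whose squared norm is at most $CW$.

Let $\Pi$ be the projection onto a fixed space of dimension at most $CW$. Summing over orthonormal bases of that space and of $\mathcal E_m$, we obtain, for $i=1,2$,
$$\mathbb E\big|\Pi\big(\tilde k_m*(\hat P-f*G)\big)\big|_j^2\le\frac{CW^2B}n,\qquad\mathbb E\sup_{\substack{v\in\mathcal E_m\\\|v\|\le1}}\big|\Pi\big(v*(\hat G_i-G)\big)\big|_j^2\le\frac{CW^2B}M.\tag{19}$$

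The function projected in (16) equals
$$\tilde k_m*(\hat P-f*G)-v*(\hat G_2-G)+(f*\tilde k_m-h_m)*G.$$
Its last term is negligible in $|\cdot|_j$, by (12), (14) and (15). To the other two we apply (19), conditionally on $\hat G_1$. For (17), we apply (19) with $i=1$ and the space $\{v*G:v\in\mathcal E_m\}$. For (18), a unit vector $v\in\mathcal E_m$ satisfies
$$\mathbb E|v*(\hat G_1-G)|_j^2\le\frac{CB}M\int_{I_j}\frac{v^2*G}{\bar q}\le\frac{CBD_j}M,$$
and we sum over an orthonormal basis.

By Markov's inequality and a union bound over $j$, the total failure probability is at most $CW^2B^2\ell^{-12}\le C\ell^{-2}$. □

The second lemma finds, for each direction in $\mathcal E_m$, a shell on which it can be detected.

**Lemma 6.5.** *Suppose that $S_m\ge n^{-2}$. For every $v\in\mathcal E_m$ with $\|v\|=1$, there is $j\le B$ such that*
$$\frac1{|v*G|_j^2}+\frac{D_j}{M\,|v*G|_j^4}\le\ell^CV(S_m).$$

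*Proof.* By (12), every Borel set $E$ satisfies
$$\int_E\frac{(v*G)^2}q\le\int_Ev^2*G\le\sup_{|x|\le7/4}G(E-x).\tag{20}$$
For $E=\mathbb R$, the left side is at least $S_m$. For $E=\{|y|>2^B\}$, the right side is negligible by the moment bound. Some shell therefore satisfies
$$\int_{I_j}\frac{(v*G)^2}q\ge\alpha:=\frac{S_m}{4B}.$$
Put $K=2^j$. For $|x|\le7/4$, the moment bound gives $G(I_j-x)\le CK^{-p}$. By (20), it follows that $K\le C\alpha^{-1/p}$.

Partition $\mathbb R$ into intervals of length $1/4$. At most $CK$ of them meet $I_j-x$. If $e$ lies in such an interval, then $q(x+e)$ is at least the $G$-mass of that interval. Hence
$$\int\frac{\mathbb 1_{I_j}(x+e)}{q(x+e)}\,dG(e)\le CK.\tag{21}$$
Since $\bar q\ge q/2$ and $\bar q\ge t$, we obtain
$$D_j\le C\min\{K,\ K^{-p}/t\}.$$

By (21) and Markov's inequality, the right side of (20) is at most $CK\eta$ for $E=I_j\cap\{q<\eta\}$. Choose $\eta=c\alpha/K$ so that this is at most $\alpha/2$. On the rest of $I_j$, we have $\bar q\le2q(1+t/\eta)$. Thus
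$$\frac1{|v*G|_j^2}\le C\Big(\frac1\alpha+\frac{Kt}{\alpha^2}\Big).$$
The expression in the lemma is therefore at most
$$C\Big(\frac1\alpha+\frac{Kt}{\alpha^2}+\frac K{M\alpha^2}+\frac{\min\{K^3t^2,\ K^{2-p}t\}}{M\alpha^4}\Big).$$

As $t\le\ell^2/M$, the two middle terms are at most $C\ell^2/(M\alpha^{2+1/p})$. If $p\le2$, the minimum is at most $Ct\alpha^{1-2/p}$. If $p>2$, it is at most $t^{(2p-1)/(p+1)}$, the value at the crossing point $K=t^{-1/(p+1)}$. In both cases the last term is at most $Ct^a/(M\alpha^b)$. Substituting the values of $\alpha$ and $t$ proves the lemma. □

We can now finish the proof. Call a batch *good* for $m$ if (16) to (18) hold. The batches are conditionally independent. By Hoeffding's inequality, outside an event of probability at most $(n+1)e^{-B/8}$, more than half of them are good for each $m\le n$. Assume that this is the case.

By (16), every good batch accepts $h_m$. Also $\|h_m\|\le\ell$. Hence $\|\hat h_m\|\le\|h_m\|$. Put $v=h_m-\hat h_m$ and $\sigma=\sigma(h_m)$. Then
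$$\|v\|\le2\|h_m\|,\qquad\|v\|/\sqrt M\le2\sigma,\qquad\sigma(\hat h_m)\le\sigma.$$

At least one good batch accepts $\hat h_m$. For that batch, (7) and (16) give $|\Pi_{m,j}(v*G)|_j\le2\ell^6\sigma$ for every $j$. The function $v*\hat G_1$ lies in the range of $\Pi_{m,j}$. Using (17) and then (18), we get
$$\begin{aligned}|v*G|_j^2&=\langle v*\hat G_1,v*G\rangle_j-\langle v*(\hat G_1-G),v*G\rangle_j\\&\le2\ell^6\sigma\,|v*\hat G_1|_j+2\ell^6\sigma\,|v*G|_j\\&\le4\ell^6\sigma\,|v*G|_j+2\ell^{12}\sigma\,\|v\|\sqrt{D_j/M}.\end{aligned}$$

Suppose that $v\ne0$ and $S_m\ge n^{-2}$. Take the shell given by Lemma 6.5 for $v_0=v/\|v\|$. Dividing by $\|v\|\,|v_0*G|_j^2$ gives
$$\|v\|\le\frac{4\ell^6\sigma}{|v_0*G|_j}+\frac{2\ell^{12}\sigma\sqrt{D_j/M}}{|v_0*G|_j^2}\le\ell^C\sigma\sqrt{V(S_m)}.$$
If $S_m<n^{-2}$, then $\sigma^2V(S_m)\ge n\ge\|h_m\|^2$. In all cases, therefore,
$$\|\hat h_m-h_m\|^2\le\ell^C\min\Big\{\|h_m\|^2,\ \Big(\frac1n+\frac{\|h_m\|^2}M\Big)V(S_m)\Big\}.$$

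We sum these bounds using (13), and replace $h_m$ by $f*k_m$ using (14). The omitted bands contribute
$$\Big\|f-\sum_{m\le n}f*k_m\Big\|^2\le Cn^{-2s}\le C/n.$$
Finally, the excluded events have total probability at most $Cn^{-4}$, and $\|\hat f\|\le(n+1)\ell$ always holds. They contribute at most $C/n$ to the risk. □

## A Appendix

The following standard results are used above. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and $\Delta(P,P')=\int(dP-dP')^2/(dP+dP')$.

**Lemma A.1.** *(i) For probability measures, $\mathrm{TV}^2\le H^2\le\Delta\le2H^2\le4$. Moreover, $H^2$ is subadditive over products.*

*(ii) Let $U_i$ be the law of a Poisson process with finite intensity $\mu_i$. Then*
$$\mathrm{TV}(U_1,U_2)\le\int|d\mu_1-d\mu_2|,\qquad H^2(U_1,U_2)\le\int\big(\sqrt{d\mu_1}-\sqrt{d\mu_2}\big)^2.$$
*If $d\mu_i=\varphi_i\,d\mu_0$ with $\varphi_1,\varphi_2$ bounded, then*
$$\int\frac{dU_1\,dU_2}{dU_0}=\exp\int(\varphi_1-1)(\varphi_2-1)\,d\mu_0.$$

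See Tsybakov (2009, Section 2.4) and Reiss (1993, Chapter 3). The last identity follows directly from the Poisson likelihood ratio.

**Lemma A.2** (Assouad). *Let $f_\xi=f_0+\sum_m\xi_mv_m$ be a finite sum with signs $\xi_m$, where the $v_m$ are orthogonal in $\mathbb L^2(I)$ for an interval $I$. Let $P_\xi$ be laws whose chi-square divergence is at most $1/N$ whenever the indices differ in one sign. Then every estimator based on $N$ independent observations from $P_\xi$ satisfies*
$$\max_\xi\mathbb E\|\tilde f-f_\xi\|^2\ge c\sum_m\|v_m\|_{\mathbb L^2(I)}^2,$$
*where $c$ is an absolute constant.*

This follows from Tsybakov (2009, Theorem 2.12).

**Lemma A.3** (Vapnik–Chervonenkis). *Let $\hat\mu$ be the empirical measure of $N$ independent observations from $\mu$. For $0<\eta<1$, put $\epsilon=4N^{-1}\log(4(2N+1)^2/\eta)$. With probability at least $1-2\eta$, all intervals $I$ satisfy*
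$$\mu(I)\le2\hat\mu(I)+\epsilon\qquad\text{and}\qquad\hat\mu(I)\le2\mu(I)+\epsilon.$$

This follows from the relative deviation bounds in Boucheron et al. (2005, Theorem 5.1).
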